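\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Escaping the Black Hole of Ignorance:\\ A Neighborhood Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine showed that in ${\bf S4}$ all orders of ignorance from the second on are equivalent. Motivated by this `black hole', Fan studied first-order ignorance $\nabla$ and Fitchean ignorance $\bullet$ under ten standard properties of neighborhood frames, and found three implications among first-order, second-order and Rumsfeld ignorance. For a single agent, and for each of the $1024$ sets of these properties, we determine all truth-functional relations among the formulas $\nabla^kp$ and $\bullet\nabla^kp$, $k\geq1$. There are exactly twelve answers, counting the empty class. Either the orders collapse by the second, or no order is a truth function of the lower ones; the latter happens for $306$ sets. In particular, if monotonicity alone is dropped from the frame conditions of ${\bf S4}$, the orders of ignorance become logically independent. It follows that Fan's two unconditional implications generate all such relations over arbitrary frames, and we find exactly which sets of properties yield the third. Finally, we determine when $\neg$, $\nabla$ and $\bullet$ together generate only finitely many modalities.
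\end{abstract}

\section{Introduction}

Once ignorance is treated as a modality, as in~\cite{HL}, it can be iterated, and one can ask whether the iteration produces anything new. Fine~\cite{Fine} raises this question for two forms of ignorance. An agent is {\em ignorant whether} $\phi$, written $\nabla\phi$, when she knows neither $\phi$ nor $\neg\phi$. She is {\em ignorant of the fact that} $\phi$, written $\bullet\phi$ and also called Fitchean ignorance, when $\phi$ is true and unknown to her. Then $\nabla^k\phi$ expresses ignorance of order $k$, and $\bullet\nabla\phi$ expresses {\em Rumsfeld ignorance}.

Fine proves that in ${\bf S4}$ second-order ignorance implies first-order ignorance, and is equivalent both to Rumsfeld ignorance and to ignorance of every higher order. This last fact, the {\em black hole} of ignorance, is regarded as a defect in~\cite{BFGP}, where a many-valued account of ignorance is proposed. Fan~\cite{Fan23} responds to it by moving to neighborhood semantics, with the ten frame properties listed in~\cite{FvD}. He shows that
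\[
\text{(F1)}\quad{\bullet\nabla}\phi\to\nabla\phi
\qquad\text{and}\qquad
\text{(F2)}\quad\nabla\phi\land\nabla\nabla\phi\to{\bullet\nabla}\phi
\]
hold on all frames, and that
\[
\text{(F3)}\quad{\bullet\nabla}\phi\to\nabla\nabla\phi
\]
holds when neighborhoods are closed under complements. This leaves two questions. How far can the list of implications be extended, or their hypotheses weakened? And which assumptions on knowledge can be kept without falling into the black hole?

We answer both for every combination of the ten properties. The truth values of $\nabla^kp$ and $\bullet\nabla^kp$ ($k\geq1$) at a state can be coded by an infinite word over three letters. We compute the set of words that occur over each class, and find exactly twelve such sets (Thm.~\ref{thm.main}). Here are some consequences.
\begin{itemize}
\item If the orders of ignorance collapse at all over one of these classes, then they collapse by the second order.
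\item The black hole follows from monotonicity, factivity and positive introspection. If monotonicity is dropped and all other frame conditions of ${\bf S4}$ are kept, an agent can be ignorant at any prescribed set of orders and at no others. The same holds for ${\bf S5}$ if closure under intersections is dropped as well.
\item Over $26$ of the classes, the only constraint on the orders is that the agent is never ignorant at two consecutive ones. This occurs over none of the monotone classes.
\item Over all frames, the instances of (F1) and (F2) imply every valid truth-functional relation among the formulas above.
\end{itemize}

Apart from~\cite{Fan23}, the closest earlier work that we know concerns normal systems. Fine's results give the laws of ${\bf S4}$. Reduction laws for iterated contingency go back to Montgomery and Routley~\cite{MR}; see~\cite{FWvD} for transitive and Euclidean Kripke frames, and~\cite{Fan25} for Rumsfeld ignorance under relational semantics. We do not claim these laws as new. Our contribution is their exact range among the neighborhood classes, together with frames showing that no further laws hold.

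We proceed as follows. Sec.~\ref{sec.syntax} fixes the semantics and the coding by words. Sec.~\ref{sec.valid} proves the validities that exclude certain words, and Sec.~\ref{sec.counter} realizes all remaining words. Sec.~\ref{sec.class} assembles the classification. Sec.~\ref{sec.mixed} treats arbitrary strings of $\neg$, $\nabla$ and $\bullet$, and Sec.~\ref{sec.concl} lists some open questions.

\section{Syntax and Neighborhood Semantics}\label{sec.syntax}

The language $\mathcal{L}(\nabla,\bullet)$ is given by $\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bullet\phi$.

\begin{definition}[Semantics]
A {\em frame} is a pair $\langle S,N\rangle$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. For $X\subseteq S$, put $\ov X=S\setminus X$ and
\[
\Box X=\{x\mid X\in N(x)\},\quad \Diamond X=\ov{\Box\ov X},\quad
\nabla X=\Diamond X\cap\Diamond\ov X,\quad \bullet X=X\setminus\Box X.
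\]
A model adds a valuation, and the connectives $\nabla$ and $\bullet$ are interpreted by these operations on truth sets.
\end{definition}

Every map $\Box:\mathcal{P}(S)\to\mathcal{P}(S)$ comes from a unique $N$, so we often define a frame by giving $\Box$. A set $X$ is {\em open} if $X\subseteq\Box X$, and {\em fixed} if $X=\Box X$.

\begin{definition}[Neighborhood properties]
The ten properties of~\cite{FvD,Fan23} are the following, required for all $x\in S$ and $X,Y\subseteq S$.
\[
\begin{array}{ll@{\qquad}ll}
\pr n: & \Box S=S & \pr d: & \Box X\cap\Box\ov X=\emptyset\\
\pr r: & \bigcap N(x)\in N(x) & \pr t: & \Box X\subseteq X\\
\pr i: & \Box X\cap\Box Y\subseteq\Box(X\cap Y) & \pr b: & X\subseteq\Box\Diamond X\\
\pr s: & X\subseteq Y\text{ implies }\Box X\subseteq\Box Y & \pr 4: & \Box X\text{ is open}\\
\pr c: & \Box X=\Box\ov X & \pr 5: & \Diamond X\text{ is open}
\end{array}
\]
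We write sets of properties as strings, such as $\pr{st4}$. The class of frames having all properties in $P$ is denoted $\C_P$.
\end{definition}

Dually, $\pr b$ says that $\Diamond\Box X\subseteq X$. We regard a Kripke frame as the frame in which $N(x)$ consists of the supersets of the set of successors of $x$. It has $\pr{nris}$, and it has $\pr d$, $\pr t$, $\pr b$, $\pr 4$, $\pr 5$ if it is serial, reflexive, symmetric, transitive, Euclidean, respectively. By the frame conditions of ${\bf S4}$ and ${\bf S5}$ we mean $\pr{nrisdt4}$ and $\pr{nrisdtb45}$.

The next lemma collects some routine dependencies (cf.~\cite{Chellas}).

\begin{lemma}\label{lem.closure}
The following implications hold for every frame:
\[
\pr t\Rightarrow\pr d,\quad \pr{db4}\Rightarrow\pr{t5},\quad \pr{t5}\Rightarrow\pr b,\quad \pr{db5}\Rightarrow\pr n,\quad
\pr{sr}\Rightarrow\pr i,\quad \pr{sb}\Rightarrow\pr i,\quad \pr{sb4}\Rightarrow\pr 5.
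\]
\end{lemma}

\begin{proof}
The first is immediate. Under $\pr{db4}$ we have $\Box X\subseteq\Box\Box X\subseteq\Diamond\Box X\subseteq X$. Hence $\Box$ and $\Diamond$ are idempotent, and $\Diamond X\subseteq\Box\Diamond\Diamond X=\Box\Diamond X$. Under $\pr{t5}$, $X\subseteq\Diamond X\subseteq\Box\Diamond X$. Under $\pr{db5}$, $S=\Box\Diamond S\subseteq\Diamond\Diamond S$, so $S$ is open.

Under $\pr{sr}$, $N(x)$ consists of the supersets of $\bigcap N(x)$. Under $\pr{sb}$, the set $Z=\Box X\cap\Box Y$ satisfies $\Diamond Z\subseteq X\cap Y$, so $Z\subseteq\Box\Diamond Z\subseteq\Box(X\cap Y)$. Under $\pr{sb4}$, $\Diamond X\subseteq\Box\Diamond\Diamond X\subseteq\Box\Diamond X$.
\end{proof}

Let $P^*$ be the closure of $P$ under these seven implications. Then $\C_P=\C_{P^*}$.

\begin{definition}[Profiles and spectra]
The {\em profile} of $X\subseteq S$ at $x\in S$ is the infinite word $w_1w_2\cdots$ with
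\[
w_k=\begin{cases}
0&\text{if }x\notin\nabla^kX,\\
1&\text{if }x\in\nabla^kX\cap\Box\nabla^kX,\\
2&\text{if }x\in\nabla^kX\setminus\Box\nabla^kX.
\end{cases}
\]
The {\em spectrum} $\Sigma(P)$ is the set of all profiles that occur in frames of $\C_P$.
\end{definition}

Intuitively, the three letters say that ignorance of order $k$ is absent, known, or unknown. If $p$ denotes $X$, then $\nabla^kp$ is true at $x$ iff $w_k\neq0$, and $\bullet\nabla^kp$ is true at $x$ iff $w_k=2$. Thus $\Sigma(P)$ tells us exactly which Boolean combinations of these formulas are valid over $\C_P$. Note that $P\subseteq Q$ implies $\Sigma(Q)\subseteq\Sigma(P)$.

For a list $\Gamma$ of pairs of letters, let $[\Gamma]$ be the set of infinite words in which every two consecutive letters form a pair in $\Gamma$. We need five such sets by name:
\[
\begin{array}{l}
\Sigma_1=[00,01,02,10,20,21,22],\qquad \Sigma_2=[00,01,02,10,21,22],\\[2pt]
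\Sigma_3=[00,01,10],\qquad\Sigma_4=[00,10,20,22],\qquad\Sigma_5=[00,10,21,22].
\end{array}
\]
In a word of $\Sigma_2$, a nonzero letter is $1$ if it is followed by $0$, and is $2$ otherwise. So for every set of positions, exactly one word of $\Sigma_2$ has its zeros at just those positions.

\section{Validities}\label{sec.valid}

This section gives upper bounds on spectra. Deleting the first letter of the profile of $X$ yields the profile of $\nabla X$. Hence, to exclude a letter or a pair from all profiles in a frame, it suffices to exclude it at the beginning. Throughout the section we write $U=\nabla X$, so that $\ov U=\Box X\cup\Box\ov X$. The first proposition restates (F2).

\begin{proposition}\label{prop.all}
In every profile, $1$ is followed by $0$. That is, $\Sigma(\emptyset)\subseteq\Sigma_1$.
\end{proposition}

\begin{proof}
$\Box U$ is disjoint from $\nabla U$.
\end{proof}

\begin{proposition}\label{prop.no20}
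Under $\pr c$, $\pr t$ or $\pr{nrd5}$, the pair $20$ does not occur.
\end{proposition}

\begin{proof}
If the profile at $x$ begins with $20$, then $x\in U$, $U\notin N(x)$ and $\ov U\in N(x)$. This contradicts $\pr c$, and also $\pr t$. Assume $\pr{nrd5}$. By $\pr{nd}$ we have $\emptyset\notin N(x)$, so by $\pr r$ some $y$ lies in all neighborhoods of $x$. By $\pr 5$, both $\Diamond X$ and $\Diamond\ov X$ are neighborhoods of $x$. Thus $y\in U$, contrary to $\ov U\in N(x)$.
\end{proof}

\begin{proposition}\label{prop.no2}
Under $\pr{i5}$ or $\pr{c5}$, the set $U$ is open, so the letter $2$ does not occur.
\end{proposition}

\begin{proof}
$U$ is the intersection of the open sets $\Diamond X$ and $\Diamond\ov X$. Under $\pr i$ such an intersection is open, and under $\pr c$ the two sets coincide.
\end{proof}

\begin{proposition}\label{prop.four}
Under $\pr{s4}$ or $\pr{c4}$, the set $\ov U$ is open, so $0$ is followed by $0$. Under $\pr{s4}$, moreover, the pair $21$ does not occur.
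\end{proposition}

\begin{proof}
$\ov U$ is the union of the open sets $\Box X$ and $\Box\ov X$. Under $\pr s$ such a union is open, and under $\pr c$ the two sets coincide. Hence $\nabla U\subseteq U$. Under $\pr s$ it follows that $\Box\nabla U\subseteq\Box U$, which is disjoint from $\nabla U$.
\end{proof}

\begin{proposition}\label{prop.vanish}
Under each of $\pr{s45}$, $\pr{si5}$, $\pr{cb}$, $\pr{c45}$, $\pr{ci5}$, $\pr{idb5}$ and $\pr{nid45}$, we have $\nabla U=\emptyset$. Thus all letters after the first are $0$.
\end{proposition}

\begin{proof}
For $\pr{s45}$: as $\ov U$ is open, $\Diamond U\subseteq U$. So $\Diamond U\subseteq\Box\Diamond U\subseteq\Box U$, and $\nabla U=\Diamond U\setminus\Box U=\emptyset$.

For $\pr{si5}$: by $\pr 5$ each $N(x)$ is nonempty, hence a filter. So the frame validates ${\bf K5}$, which is complete for Euclidean Kripke frames~\cite{Chellas}. In such a Kripke frame any two successors of a state have the same successors, so $\neg\nabla\nabla p$ is valid.

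For $\pr{cb}$: here $U=\Diamond X=\Diamond\ov X$, so $\Box U\supseteq X\cup\ov X=S$.

For $\pr{c45}$: both $U$ and $\ov U$ are open, by Props.~\ref{prop.no2} and~\ref{prop.four}.

For $\pr{ci5}$: each $N(x)$ is closed under differences and symmetric differences, and $\nabla Y=\ov{\Box Y}$ is open for all $Y$. As $U$ is open, every state has $X$ or $U$ as a neighborhood. So it has the symmetric difference $Z$ of $X$ and $U$ as a neighborhood iff it has both. Hence $\nabla Z$ is the disjoint union of $U$ and $\nabla U$. If $x\in\nabla U$, then the open sets $\nabla Z$ and $\nabla U$ belong to $N(x)$. So does their difference $U$, contradicting $x\in\nabla U$.

For $\pr{idb5}$ and $\pr{nid45}$: in both cases we have $\pr{nid}$ (Lemma~\ref{lem.closure}), so no state has two disjoint neighborhoods. Also $U$ is open. Let $x\notin U$. Under $\pr 4$, one of $\Box X$, $\Box\ov X$ is a neighborhood of $x$. Under $\pr b$, the set $\Diamond\ov U=\ov{\Box U}$ is a neighborhood of $x$. All three sets are disjoint from $U$, so $x\notin\Box U$. Thus $\Box U=U$, and $\ov U=\Diamond\ov U$ is open by $\pr 5$. Therefore $\Box U\cup\Box\ov U=S$.
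\end{proof}

\section{Countermodels}\label{sec.counter}

We now turn to lower bounds on spectra. Each construction is made to satisfy many properties at once, so that it serves all weaker sets of properties as well.

\subsection{Monotone frames}

\begin{proposition}\label{prop.small}
We have $0^\omega,10^\omega\in\Sigma(\pr{nrisdtb45})$, $2^\omega\in\Sigma(\pr{nrisdt4})$, and $\Sigma_4\subseteq\Sigma(\pr{nrisd4})$. All these words occur in transitive Kripke frames.
\end{proposition}

\begin{proof}
In a two-element cluster, $\emptyset$ has profile $0^\omega$ and a singleton has profile $10^\omega$. In a reflexive two-element chain with root $x$, we have $\nabla\{x\}=\{x\}$ and $\Box\{x\}=\emptyset$, which gives $2^\omega$.

The remaining words of $\Sigma_4$ are $2^m0^\omega$ with $m\geq1$. Take the states $-1,0,1,\dots$, where $-1$ and $0$ see only themselves and each $m\geq1$ sees all smaller states. This frame is serial and transitive. For $k\geq1$ we have $\nabla^k\{0\}=\{m\mid m\geq k\}$ and $\Box\nabla^k\{0\}=\emptyset$. So $\{0\}$ has profile $2^m0^\omega$ at $m$.
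\end{proof}

On the line of integers, $\nabla$ is the cellular automaton known as rule $126$. The next proof uses the known fact that this rule computes Pascal's triangle modulo $2$ on doubled cells (cf.~\cite{Wolfram}).

\begin{proposition}\label{prop.line}
$\Sigma_2\subseteq\Sigma(\pr{nrisdtb})$ and $\Sigma_1\subseteq\Sigma(\pr{nrisdb})$. Both inclusions are witnessed by Kripke frames.
\end{proposition}

\begin{proof}
On $\Z$, let $x$ see $y$ iff $|x-y|\leq1$. Given bits $\epsilon_j$ ($j\in\Z$), let $X$ be the union of the pairs $\{2j,2j+1\}$ with $\epsilon_j=1$. By induction on $k$,
\[
2j+k\in\nabla^kX\iff 2j+k+1\in\nabla^kX\iff\sum_{l=0}^k\binom kl\epsilon_{j+l}\text{ is odd}.
\]
Indeed, the successors of $2j+k+1$, and likewise those of $2j+k+2$, meet exactly the $j$th and $(j+1)$st pairs of stage $k$.

For the state $0$, the sum involves the bits with indices from $-\lceil k/2\rceil$ to $\lfloor k/2\rfloor$. Each $k\geq1$ brings in one new bit, with coefficient $1$. So we can choose the bits to make $\{k\geq1\mid 0\in\nabla^kX\}$ any set we like. By Prop.~\ref{prop.no20} the profile lies in $\Sigma_2$, so every word of $\Sigma_2$ occurs.

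Now let $w\in\Sigma_1$. By the above there are $Y_0,Y_1\subseteq\Z$ such that, reading subscripts of $Y$ modulo $2$, for all $k\geq1$,
\[
0\in\nabla^kY_k\iff w_k\neq0,\qquad 0\in\nabla^kY_{k+1}\iff w_k=1.
\]
On $\Z\times\{0,1\}$, let $(x,e)$ see $(y,1-e)$ iff $|x-y|\leq1$, with no other arrows. This frame is serial and symmetric. Writing its subsets as pairs of subsets of $\Z$, the operators $\Box$ and $\nabla$ act on each component as before and swap the components. Put $Y=(Y_0,Y_1)$. Then $\nabla^kY=(\nabla^kY_k,\nabla^kY_{k+1})$, so $(0,0)\in\nabla^kY$ iff $w_k\neq0$. Moreover, $(0,0)\in\Box\nabla^kY$ iff
\[
0\in\Box\nabla^kY_{k+1}=\nabla^kY_{k+1}\setminus\nabla^{k+1}Y_{k+1}.
\]
This holds iff $w_k=1$ and $w_{k+1}=0$, that is, iff $w_k=1$. So $Y$ has profile $w$ at $(0,0)$.
\end{proof}

\begin{proposition}\label{prop.nsd5}
$\Sigma_1\subseteq\Sigma(\pr{nsd5})$.
\end{proposition}

\begin{proof}
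Let $S_0$, $\Box_0$, $\nabla_0$ refer to the second frame of Prop.~\ref{prop.line}. Add four new states $e_1,\dots,e_4$, and define
\[
\Box Y=\begin{cases}
S&\text{if }|Y\setminus S_0|\geq3,\\
\Box_0(Y\cap S_0)\cup\{e_3\}&\text{if }Y\setminus S_0=\{e_1,e_2\},\\
\Box_0(Y\cap S_0)\cup\{e_4\}&\text{if }Y\setminus S_0=\{e_3,e_4\},\\
\emptyset&\text{otherwise.}
\end{cases}
\]
Then $\pr n$ is clear, and $\pr s$ and $\pr d$ follow from the same properties of $\Box_0$. The complement of $\Box Y$ is empty or contains at least three new states, which gives $\pr 5$. For $Y\subseteq S_0$ we have $\nabla(Y\cup\{e_1,e_2\})=\nabla_0Y\cup\{e_1,e_2\}$. So at each old state, $Y\cup\{e_1,e_2\}$ has the profile that $Y$ had.
\end{proof}

\begin{proposition}\label{prop.nsd45}
$20^\omega\in\Sigma(\pr{nsd45})$.
\end{proposition}

\begin{proof}
Let $S=\N\cup\{u,v\}$. By a {\em segment} we mean a nonempty initial segment of $\N$ (possibly $\N$ itself), or the complement in $S$ of one. Put $\Box Y=S$ if $0,u,v\in Y$. Otherwise $Y$ includes segments of at most one of the two kinds, and we let $\Box Y$ be the largest segment included in $Y$, or $\emptyset$ if there is none.

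This frame has $\pr n$ and $\pr s$. Segments, $\emptyset$ and $S$ are fixed, which gives $\pr 4$ and $\pr 5$. If one of $\Box Y$, $\Box\ov Y$ is $S$, the other is empty; otherwise they are included in $Y$ and $\ov Y$. This gives $\pr d$. Finally, $\nabla\{0,2\}=\{1,2\}$ and $\Box\{1,2\}=\emptyset$. By Prop.~\ref{prop.vanish}, the profile of $\{0,2\}$ at $1$ is $20^\omega$.
\end{proof}

\subsection{Frames of words}\label{sec.words}

Without monotonicity, we can take the desired profiles themselves as states. Let $S$ be $\Sigma_1$ or $\Sigma_2$. When words serve as states, we number their letters from $0$. For $k\geq0$ put
\[
X_k=\{w\mid w_k\neq0\},\quad A_k=\{w\mid w_k=1\},\quad B_k=\{w\mid w_k\neq1,\ w_{k+1}=0\}.
\]
Call the sets $X_k$ and $\ov{X_k}$ {\em special}. Since every pattern of zeros occurs in $S$, they are infinite and pairwise incomparable. The sets $A_k$ and $B_k$ partition $\ov{X_{k+1}}$ into two nonempty parts. Hence neither includes a special set, and their complements are not special either.

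\begin{lemma}\label{lem.words}
Suppose that a frame on $S$ satisfies
\begin{equation}\label{eq.special}
\Box X_k=A_k\quad\text{and}\quad\Box\ov{X_k}=B_k\qquad\text{for all }k.
\end{equation}
Then every word of $S$ is a profile in this frame.
\end{lemma}

\begin{proof}
We have $\nabla X_k=X_{k+1}$, so the profile of $X_0$ at $w_0w_1w_2\cdots$ is $w_1w_2\cdots$. Moreover, $S$ is closed under prefixing a $0$.
\end{proof}

\begin{proposition}\label{prop.words}
$\Sigma_2\subseteq\Sigma(\pr{nrdtb45})$, and $\Sigma_1\subseteq\Sigma(P)$ for each $P$ among $\pr{nd45}$, $\pr{rd45}$, $\pr{nrb45}$ and $\pr{ndb5}$.
\end{proposition}

\begin{proof}
In each case we define $\Box$ on special sets by~\eqref{eq.special}, and extend it to the other sets so as to obtain the required properties. We take $S=\Sigma_1$ unless stated otherwise.

For $\pr{nd45}$: let every non-special set be fixed. Then $\pr n$ and $\pr d$ are clear. All values of $\Box$ and their complements are fixed, which gives $\pr 4$ and $\pr 5$.

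For $\pr{nrdtb45}$: use the same definition on $S=\Sigma_2$. Now $B_k\subseteq\ov{X_k}$, so we also have $\pr t$, and hence $\pr b$ by Lemma~\ref{lem.closure}. The least neighborhood of $w$ is $\{w\}$, which gives $\pr r$.

For $\pr{rd45}$: change two values of the first definition, putting $\Box S=\{0^\omega\}$ and $\Box\emptyset=S\setminus\{0^\omega\}$. No value of $\Box$ is now $\emptyset$ or $S$, so $\pr{d45}$ holds as before. The least neighborhood of $0^\omega$ is $\{0^\omega\}$, and that of any other state is $\emptyset$.

For $\pr{nrb45}$: put $\Box Y=S$ for every non-special $Y$. Then $\emptyset$, $S$, all values of $\Box$, and their complements are neighborhoods of every state.

For $\pr{ndb5}$: let $C_k=B_k\setminus X_k=\{w\mid w_k=w_{k+1}=0\}$, and put
\[
\Box S=S,\quad\Box A_k=A_k,\quad\Box\ov{A_k}=\ov{A_k},\quad\Box\ov{B_k}=\ov{C_k},\quad\Box C_k=B_k,
\]
and $\Box Y=\emptyset$ for all other non-special $Y$. These clauses do not conflict. Indeed, $A_k$, $B_k$, $C_k$ are distinct nonempty proper subsets of $\ov{X_{k+1}}$, none of them is included in $\ov{X_j}$ for $j>k+1$, and their complements properly include a special set.

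The only complementary pairs on which both values are nonempty are $X_k,\ov{X_k}$ and $A_k,\ov{A_k}$, so $\pr d$ holds. Together, $\pr b$ and $\pr 5$ say that
\[
\ov{Y\cap\Box Y}\subseteq\Box\ov{\Box Y}\quad\text{for all }Y.
\]
This is trivial if $Y=S$ or $\Box Y=\emptyset$. In the other cases the two sides are equal. They are $\ov{A_k}$ for $Y\in\{X_k,A_k\}$, $A_k$ for $Y=\ov{A_k}$, $\ov{C_k}$ for $Y\in\{\ov{X_k},C_k\}$, and $B_k$ for $Y=\ov{B_k}$.
\end{proof}

\subsection{Frames closed under intersections}

Under $\pr i$, the values of $\Box$ on different sets can no longer be chosen separately. The following lemma removes neighborhoods from a functional Kripke frame without destroying $\pr i$.

\begin{lemma}\label{lem.prune}
Let $h:S\to S$, and let $\mathcal{X}$ be a family of pairwise incomparable subsets of $S$, each with at least two elements. For every $X\in\mathcal{X}$, choose a state $z_X\notin X$ and a value $\Box X\subseteq h^{-1}[X]$. Call $Y$ {\em blocked} if $X\subsetneq Y$ and $z_X\notin Y$ for some $X\in\mathcal{X}$, and {\em free} if it is neither blocked nor in $\mathcal{X}$. Put $\Box Y=\emptyset$ for blocked $Y$, and $\Box Y=h^{-1}[Y]$ for free $Y$. Then the frame has $\pr{nrid}$, and every free $Y$ with $h[Y]\subseteq Y$ is open.
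\end{lemma}

\begin{proof}
No member of $\mathcal{X}$ is blocked, so $\Box$ is well defined. Every neighborhood of $x$ contains $h(x)$, and both $S$ and $\{h(x)\}$ are free. This gives $\pr{nrd}$.

Let $Y,Y'\in N(x)$. If $Y\cap Y'$ is free, it is in $N(x)$ because it contains $h(x)$. Otherwise there is $X\in\mathcal{X}$ with $X\subseteq Y\cap Y'$ and, say, $z_X\notin Y$. As $Y$ is not blocked, $Y=X$, and so $Y\cap Y'=Y\in N(x)$. The last claim is immediate.
\end{proof}

\begin{proposition}\label{prop.i4}
$\Sigma_2\subseteq\Sigma(\pr{nridt4})$ and $\Sigma_1\subseteq\Sigma(\pr{nrid4})$.
\end{proposition}

\begin{proof}
We apply Lemmas~\ref{lem.words} and~\ref{lem.prune}, with $\mathcal{X}$ the family of special sets and with the values~\eqref{eq.special}. We choose $0^\omega$ as the state outside $X_k$, and $2^\omega$ as the state outside $\ov{X_k}$. The sets $A_k$ and $B_k$ are free, since they include no special set.

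On $S=\Sigma_2$, let $h$ be the identity. We have $A_k\subseteq X_k$ and $B_k\subseteq\ov{X_k}$, so Lemma~\ref{lem.prune} applies and $\pr t$ holds. Every value of $\Box$ is free, hence open.

On $S=\Sigma_1$, let $h$ replace every $2$ by $0$. Then $h[A_k]\subseteq A_k\subseteq X_k$ and $h[B_k]\subseteq B_k\setminus X_k$. So Lemma~\ref{lem.prune} applies, and $A_k$, $B_k$ are open. A set that is not free contains exactly one of $0^\omega$ and $2^\omega$. These two states have the same image under $h$, so every set $h^{-1}[Y]$ is free. It is open because $h\circ h=h$. Thus $\pr 4$ holds.
\end{proof}

\begin{proposition}\label{prop.id5}
$\Sigma_3\subseteq\Sigma(\pr{nrid5})$ and $\Sigma_3\subseteq\Sigma(\pr{rid45})$.
\end{proposition}

\begin{proof}
Let $W=\Sigma_3$, with letters numbered from $0$, and let $W_k=\{w\in W\mid w_k=1\}$. These sets are pairwise incomparable, and $W_k\cap W_{k+1}=\emptyset$.

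For $\pr{nrid5}$: let $S=W\times\{0,1\}$, $h(w,e)=(w,0)$ and $Y_k=W_k\times\{0\}$. Apply Lemma~\ref{lem.prune} to the family of all $\ov{Y_k}$, choosing any state of $Y_k$ and putting
\[
\Box\ov{Y_k}=h^{-1}[\ov{Y_k}]\setminus Y_{k+1}.
\]
A set that is not free includes $W\times\{1\}$ and differs from $S$. Hence the sets $h^{-1}[Y]$, $Y_k$ and $h^{-1}[Y_k]\cup Y_{k+1}$ are all free. As $h$ maps each into itself, they are open. The complement of any value of $\Box$ is among them, so $\pr 5$ holds. Moreover, $\Box Y_k=h^{-1}[Y_k]$ and $\nabla Y_k=Y_{k+1}$. So the profile of $Y_0$ at $(w,0)$ is $w_1w_2\cdots$, which can be any word of $\Sigma_3$.

For $\pr{rid45}$: let $S=W\cup\{u,v\}$. Let $N(u)$ consist of the sets omitting $v$, and $N(v)$ of the sets containing $v$. For $w\in W$, put
\[
\begin{array}{ll}
N(w)=&\{Y\mid w\in Y\text{ and }\{u,v\}\not\subseteq Y\}\ \cup\\
&\{Y\mid Y\subseteq W_k\text{ for some }k\text{ with }w_{k+1}=0\}.
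\end{array}
\]
The first of these two families is closed under intersections. The second is closed under subsets and contains $\emptyset$. So the frame has $\pr r$ and $\pr i$.

If $Y$ contains exactly one of $u,v$, then $Y$ is fixed. If it contains both, then $\Box Y=\{v\}$. If it contains neither, then $\Box Y$ contains $u$ and omits $v$. This gives $\pr d$. It also shows that all values of $\Box$ and their complements are fixed, which gives $\pr 4$ and $\pr 5$. Finally, $\Box W_k=\{u\}\cup(W\setminus W_{k+1})$ and $\Box\ov{W_k}=\{v\}$. So $W_k$ is open, $\nabla W_k=W_{k+1}$, and the profile of $W_0$ at $w$ is $w_1w_2\cdots$.
\end{proof}

The combination $\pr{ib4}$ needs another idea. By $\pr b$, every state has $\Diamond X$ or $\Diamond\ov X$ as a neighborhood. By $\pr i$, a state that is not to have $\nabla X$ as a neighborhood must have exactly one of the two. Cases (3) and (4) below arrange this.

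\begin{proposition}\label{prop.ib4}
$\Sigma_1\subseteq\Sigma(\pr{nrib4})$ and $\Sigma_3\subseteq\Sigma(\pr{nrib45})$.
\end{proposition}

\begin{proof}
Fix $w=w_1w_2\cdots\in\Sigma_1$ and put $w_0=0$. Let $T$ be the union of disjoint blocks $T_k=\{z_k,a_k,b_k\}$, $k\geq0$, and let $S=T\cup\{o\}$. Put
\[
Y_k=\begin{cases}\{z_k,o\}&\text{if }w_k\neq0,\\ \{z_k\}&\text{otherwise,}\end{cases}
\qquad
E_k=\begin{cases}\{o\}&\text{if }w_k=2\text{ or }w_{k+1}\neq0,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Say that $Y$ is {\em broken at} $k$ if $z_k\in Y$ and $T_k\not\subseteq Y$. We define the frame by giving $\rho Y=\ov{\Box Y}$.
\[
\begin{array}{c|l|l}
\text{case}&Y&\rho Y\\\hline
(1)&Y\cap T=\{z_k\}\text{ and }Y\supseteq Y_k&\{z_{k+1},a_{k+1}\}\cup E_k\\
(2)&Y\cap T=T\setminus\{z_k\}\text{ and }Y\supseteq\ov{Y_k}&Y_{k+1}\cup\{b_{k+1}\}\\
(3)&Y\cap T=\{z_{k+1},a_{k+1}\}&E_{k+1}\cap Y_k\\
(4)&Y\cap T=\{z_{k+1},b_{k+1}\}&T_{k+2}\cup(E_{k+1}\setminus Y_k)\\
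(5)&\text{any other broken set with }|Y\cap T|\geq2&S\\
(6)&\text{any remaining set}&\emptyset
\end{array}
\]

Firstly, $\nabla Y_k=\rho Y_k\cap\rho\ov{Y_k}=Y_{k+1}$. If $w_k\neq0$, then $o\in\rho Y_k$ iff $w_k=2$, because $1$ is followed by $0$. So $Y_0$ has profile $w$ at $o$.

Secondly, $S$ and $\emptyset$ fall under (6), which gives $\pr n$ and $\pr r$. Each $\rho Y$ contains $z_k$ whenever it meets $T_k$, and $\rho Y\cap T$ is never a singleton. So each $\Box Y$ is unbroken and falls under (6), which gives $\pr 4$.

Thirdly, $\pr b$ says that $\rho\rho Y\subseteq Y$. In case (1), $\rho\rho Y=E_{k+1}\cap Y_k\subseteq Y$. In case (2), $\rho\rho Y=T_{k+2}\cup(E_{k+1}\setminus Y_k)\subseteq\ov{Y_k}\subseteq Y$. In all other cases $\rho\rho Y=\emptyset$. Likewise, $\pr 5$ says that $\rho Y\cap\rho\rho Y=\emptyset$. In cases (1) and (2), this intersection is included in $E_k\cap E_{k+1}$, which is empty if $w\in\Sigma_3$.

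Finally, $\pr i$ says that $\rho Z\subseteq\rho Y\cup\rho Y'$ for $Z=Y\cap Y'$. We may assume that neither $Y$ nor $Y'$ falls under (5), and that $Z$ does not fall under (6). Adding $o$ to $Z$ then leaves $\rho Z$ unchanged. So we may also assume that $Z\cap T$ is a proper subset of both $Y\cap T$ and $Y'\cap T$. This rules out case (2) for $Z$, so $Z$ is broken at some $k$. One of the two sets, say $Y$, is then broken at $k$, and $|Y\cap T|\geq2$. Hence $Y$ falls under (3) or (4): we have $k\geq1$, and $Y\cap T$ is $\{z_k,a_k\}$ or $\{z_k,b_k\}$. It follows that $Z\cap T=\{z_k\}$ and that $Y'$ is broken at $k$ too. By the same argument, $Y'\cap T$ is the other of these two pairs. Therefore $\rho Y\cup\rho Y'=T_{k+1}\cup E_k\supseteq\rho Z$.
\end{proof}

\subsection{Frames closed under complements}

Here we reuse earlier frames, by the device from~\cite{Fan18} of closing each $N(x)$ under complements.

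\begin{proposition}\label{prop.c}
We have $\Sigma_2\subseteq\Sigma(\pr{nric})$, $\Sigma_5\subseteq\Sigma(\pr{nric4})$, $\Sigma_3\subseteq\Sigma(\pr{nrc5})$, and $0^\omega,10^\omega\in\Sigma(\pr{nricb45})$.
\end{proposition}

\begin{proof}
Closing under complements replaces $\Box X$ by $\ov{\nabla X}$. It leaves $\nabla$ unchanged, and open sets stay open. By Prop.~\ref{prop.no20}, each profile is turned into the word of $\Sigma_2$ with the same zeros.

If we start from a Kripke frame, each $N(x)$ becomes a Boolean subalgebra of $\mathcal{P}(S)$, so we obtain $\pr{nric}$. Thus the first claim follows from Prop.~\ref{prop.line}. If the Kripke frame is transitive, we also obtain $\pr 4$, by Prop.~\ref{prop.four}. The words of $\Sigma_4$ and of $\Sigma_5$ have the same patterns of zeros, so the second claim follows from Prop.~\ref{prop.small}.

If we start from a frame with $\pr{ni5}$, we obtain $\pr{nrc}$ because $S$ and $\emptyset$ are neighborhoods everywhere, and $\pr 5$ by Prop.~\ref{prop.no2}. So the third claim follows from Prop.~\ref{prop.id5}. For the last, take two states, both with $N(x)=\{\emptyset,S\}$, and consider $\emptyset$ and a singleton.
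\end{proof}

\section{Classification}\label{sec.class}

The upper and lower bounds match for every set of properties.

\begin{theorem}\label{thm.main}
Let $P$ be any set of the ten properties. Then $\Sigma(P)$ is given by the first row of the following table that applies to $P^*$.
\[
\begin{array}{r|l|l|r}
\text{row}&P^*\text{ includes}&\Sigma(P)&\text{number of sets }P\\\hline
1&\pr{cd}\text{ and one of }\pr n,\pr r,\pr b,\pr 5&\emptyset&360\\
2&\pr{cd}&\{2^\omega\}&24\\
3&\pr{cs}\text{ and one of }\pr n,\pr r,\pr b,\pr 5&\{0^\omega\}&60\\
4&\pr{cs}&\{0^\omega,2^\omega\}&4\\
5&\pr{cb},\ \pr{c45}\text{ or }\pr{ci5}&\{0^\omega,10^\omega\}&44\\
6&\pr{c4}&\Sigma_5&8\\
7&\pr{c5}&\Sigma_3&4\\
8&\pr c&\Sigma_2&8\\\hline
9&\pr{si5},\ \pr{idb5}\text{ or }\pr{nid45}&\{0^\omega,10^\omega\}&206\\
10&\pr{i5}&\Sigma_3&22\\
11&\pr{s45}&\{0^\omega,10^\omega,20^\omega\}&4\\
12&\pr{st4}&\{0^\omega,10^\omega,2^\omega\}&16\\
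13&\pr{s4}&\Sigma_4&16\\
14&\pr t\text{ or }\pr{nrd5}&\Sigma_2&132\\
15&\text{(no condition)}&\Sigma_1&116
\end{array}
\]
In particular, there are exactly twelve spectra.
\end{theorem}

\begin{proof}
We may assume $P=P^*$.

Consider rows 1--4. Under $\pr{cd}$ every $N(x)$ is empty. Under $\pr{cs}$ every $N(x)$ is empty or equals $\mathcal{P}(S)$. All profiles at $x$ are $2^\omega$ if $N(x)=\emptyset$, and $0^\omega$ if $N(x)=\mathcal{P}(S)$. Each of $\pr n,\pr r,\pr b,\pr 5$ forces $N(x)\neq\emptyset$. Conversely, the one-state frame with $N(x)=\emptyset$ has $\pr{iscdt4}$, and the one with $N(x)=\mathcal{P}(S)$ has $\pr{nriscb45}$. This settles these rows.

In rows 5--15, the inclusion of $\Sigma(P)$ in the displayed set follows from Prop.~\ref{prop.all}, together with Prop.~\ref{prop.no20} (rows 5, 6, 8, 12, 14), Prop.~\ref{prop.no2} (rows 7, 9, 10), Prop.~\ref{prop.four} (rows 6, 12, 13) and Prop.~\ref{prop.vanish} (rows 5, 9, 11).

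For the reverse inclusions, we show that $P$ lies inside a set treated in Sec.~\ref{sec.counter}. We use that $P$ is closed under Lemma~\ref{lem.closure} and that no earlier row applies.
\begin{itemize}
\item[-] Rows 5--8. Here $P$ omits $\pr d$, $\pr t$, $\pr s$, and is included in $\pr{nricb45}$, $\pr{nric4}$, $\pr{nrc5}$, $\pr{nric}$, respectively. Apply Prop.~\ref{prop.c}.
\item[-] Row 9. From now on $P$ omits $\pr c$. Apply Prop.~\ref{prop.small}.
\item[-] Row 10. $P$ omits $\pr s$. It also omits $\pr t$, since $\pr{t5}$ yields $\pr{db}$. If $\pr d\notin P$, then $P\subseteq\pr{nrib45}$. Otherwise $P$ omits $\pr b$ and one of $\pr 4,\pr n$, so it is included in $\pr{nrid5}$ or $\pr{rid45}$. Apply Props.~\ref{prop.ib4} and~\ref{prop.id5}.
\item[-] Row 11. From now on $P$ does not include $\pr{i5}$. Together with $\pr{s5}$, each of $\pr r,\pr b,\pr t$ yields $\pr i$. Hence
\begin{equation}\label{eq.s5}
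\pr{s5}\subseteq P\quad\text{implies}\quad P\subseteq\pr{nsd45}.
\end{equation}
Apply Props.~\ref{prop.small} and~\ref{prop.nsd45}.
\item[-] Rows 12 and 13. $P$ omits $\pr 5$, hence also $\pr b$. So it is included in $\pr{nrisdt4}$ and $\pr{nrisd4}$, respectively. Apply Prop.~\ref{prop.small}.
\item[-] Row 14. If $\pr s\in P$, then $P$ omits $\pr 4$, and by~\eqref{eq.s5} also $\pr 5$; so $P\subseteq\pr{nrisdtb}$. If $\pr s\notin P$ and $\pr 5\in P$, then $P\subseteq\pr{nrdtb45}$. If $\pr s,\pr 5\notin P$, then $P$ includes $\pr{td}$ and so omits $\pr 4$ or $\pr b$; thus it is included in $\pr{nrisdtb}$ or $\pr{nridt4}$. Apply Props.~\ref{prop.line}, \ref{prop.words} and~\ref{prop.i4}.
\item[-] Row 15. $P$ omits $\pr t$, hence also one of $\pr d,\pr b,\pr 4$. If $\pr s\in P$, then $P$ omits $\pr 4$, and by~\eqref{eq.s5} it is included in $\pr{nrisdb}$ or $\pr{nsd5}$. If $\pr s,\pr 5\notin P$, then $P$ is included in $\pr{nrib4}$, $\pr{nrid4}$ or $\pr{nrisdb}$. These cases are covered by Props.~\ref{prop.line}, \ref{prop.nsd5}, \ref{prop.i4} and~\ref{prop.ib4}.

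Suppose finally that $\pr s\notin P$ and $\pr 5\in P$, so $\pr i\notin P$. If $\pr d\notin P$, then $P\subseteq\pr{nrb45}$. If $\pr{db}\subseteq P$, then $P$ contains $\pr n$ and therefore omits $\pr r$, so $P=\pr{ndb5}$. If $\pr d\in P$ and $\pr b\notin P$, then $P$ is included in $\pr{nd45}$ or $\pr{rd45}$. Apply Prop.~\ref{prop.words}.
\end{itemize}

The last column counts all sets $P$, closed or not. The count is routine once the sets without $\pr c$ are divided into those containing $\pr s$, those containing $\pr i$ but not $\pr s$, and the rest. These three groups contribute $152+54+0$ sets to row 9, $32+24+76$ to row 14, and $36+28+52$ to row 15.
\end{proof}

We can now say exactly where the black hole lies.

\begin{corollary}\label{coro.hole}
If $\Sigma(P)$ is finite, then $\nabla^kp\lra\nabla^2p$ is valid over $\C_P$ for all $k\geq2$. Otherwise, that is, for the $306$ sets in rows 6--8, 10 and 13--15, no $\nabla^{k+1}p$ with $k\geq1$ is equivalent over $\C_P$ to a Boolean combination of $\nabla p,\dots,\nabla^kp$.
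\end{corollary}

\begin{proof}
Every word in a finite spectrum of the table is constant from its second letter on. For the other spectra it suffices to find two words whose patterns of zeros first differ at position $k+1$. Take $0^\omega$ and $0^k10^\omega$ in $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$; take $2^\omega$ and $2^k0^\omega$ in $\Sigma_4$; and take $2^\omega$ and $2^{k-1}10^\omega$ in $\Sigma_5$.
\end{proof}

There are three ways of escaping, which differ in the number of satisfiable assignments of truth values to $\nabla p,\dots,\nabla^kp$. For $\Sigma_4$ and $\Sigma_5$ this number is $k+1$. For $\Sigma_3$ it is the Fibonacci number $F_{k+2}$, where $F_1=F_2=1$. For $\Sigma_1$ and $\Sigma_2$ it is $2^k$, and even every infinite assignment is satisfiable. This last case includes $\pr{nridt4}$ and $\pr{nrdtb45}$, the weakenings of ${\bf S4}$ and ${\bf S5}$ mentioned in the introduction.

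The theorem also shows how far the implications of~\cite{Fan23} can be improved.

\begin{corollary}\label{coro.fan}
\begin{enumerate}
\item A Boolean combination of the formulas $\nabla^kp$, $\bullet\nabla^kp$ ($k\geq1$) is valid over all frames iff it is a tautological consequence of the instances of (F1) and (F2) with $\phi=\nabla^jp$, $j\geq0$. Over $\C_{\pr c}$ the same holds with (F3) added.
\item (F3) is valid over $\C_P$ iff $P^*$ includes $\pr c$, $\pr t$, $\pr{i5}$ or $\pr{nrd5}$.
\item The converse of (F3) is valid over $\C_P$ iff $\Sigma(P)$ is none of $\Sigma_1$, $\Sigma_2$, $\Sigma_3$.
\end{enumerate}
\end{corollary}

\begin{proof}
The assignments satisfying the instances of (F1) are those coded by words. (F2) then says that $1$ is followed by $0$, and (F3) that $20$ does not occur. So the first item restates rows 15 and 8. For the second, the four conditions exclude $20$ by Props.~\ref{prop.no20} and~\ref{prop.no2}. If none of them holds, then row 11, 13 or 15 applies, and $20$ occurs. For the third, the converse of (F3) says that neither $01$ nor $02$ occurs, and these pairs occur in no spectrum other than $\Sigma_1,\Sigma_2,\Sigma_3$, each of which allows $01$.
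\end{proof}

\section{Mixing the Two Forms of Ignorance}\label{sec.mixed}

Even when the orders of $\nabla$ collapse, iterating $\bullet$ and $\neg$ as well may keep producing new notions. For ${\bf S4}$ this is essentially Kuratowski's observation~\cite{Kuratowski} that closure, complement and intersection can generate infinitely many sets from one. We show that it is the usual situation. By a {\em modality} we mean a formula $\sigma p$, where $\sigma$ is a finite string over $\neg,\nabla,\bullet$.

\begin{theorem}
For every set $P$ of the ten properties, the following are equivalent.
\begin{enumerate}
\item There are finitely many modalities up to equivalence over $\C_P$.
\item There are finitely many $\mathcal{L}(\nabla,\bullet)$-formulas in the variable $p$ up to equivalence over $\C_P$.
\item $P^*$ includes $\pr{cd}$, $\pr{cs}$ or $\pr{si5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
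$(3)\Rightarrow(2)$: under $\pr{cd}$ or $\pr{cs}$, the set $\nabla Y$ consists of the states without neighborhoods, whatever $Y$ is, and $\bullet Y=Y\cap\nabla Y$. So every formula in $p$ is equivalent to a Boolean combination of $p$ and $\nabla p$. Frames with $\pr{si5}$ validate ${\bf K5}$, and in ${\bf K5}$ there are only finitely many inequivalent formulas in any finite set of variables~\cite{NT}.

$(2)\Rightarrow(1)$ is trivial.

$(1)\Rightarrow(3)$: suppose that (3) fails. If $\Sigma(P)$ is infinite, then (1) fails by Coro.~\ref{coro.hole}. This leaves rows 5, 11 and 12, and row 9 without $\pr s$. For each we give a frame in which complement and $\bullet$ generate infinitely many sets from one.

For row 12: take the Kripke frame on $\N$ in which $m$ sees $j$ iff $j\leq m$, and let $Y_k=\{k,k+2,k+4,\dots\}$. Then $\Box\ov{Y_k}=\{m\mid m<k\}$, so $\bullet\ov{Y_k}=Y_{k+1}$.

For row 11: the same computation works in the frame of Prop.~\ref{prop.nsd45}, if we add $u$ to $Y_k$ for even $k$, and $v$ for odd $k$.

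For row 5: let $S=\N\times\{0,1\}$, and let $N(m,e)$ consist of the sets that split none of the pairs $\{j\}\times\{0,1\}$ with $j<m$. This is a Boolean subalgebra, and no set $\Box Y$ splits any pair. So the frame has $\pr{nricb45}$. Here $\bullet^k(\N\times\{0\})=\{(m,0)\mid m\geq k\}$.

For row 9 without $\pr s$: let $S=\N\cup\{u,v\}$. Put $\Box Y=Y$ if $Y$ does not split $\{u,v\}$. Otherwise put $\Box Y=\{\min(Y\cap\N)\}$, read as $\emptyset$ if $Y\cap\N=\emptyset$. Then $\pr n$ and $\pr t$ hold, and all values of $\Box$ and their complements are fixed; this gives $\pr{db45}$ too. The neighborhoods of $u$ and of $v$ are the supersets of $\{u,v\}$. Those of $m\in\N$ are the sets containing $m$ that do not split $\{u,v\}$ or contain no smaller number. Each of these families is closed under intersections and has a least member. So the frame has $\pr{nridtb45}$. Here $\bullet^k(\N\cup\{u\})=\{m\mid m\geq k\}\cup\{u\}$.
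\end{proof}

\section{Conclusion and Future Work}\label{sec.concl}

For every combination of the ten neighborhood properties, we have determined all truth-functional relations among the orders of ignorance and of Rumsfeld ignorance. Each of the twelve spectra has the form $[\Gamma]$, so all these relations follow from those between two consecutive orders. The black hole is avoided by $306$ sets of properties, and for all others it appears by the second order. Factivity and full introspection do not produce it by themselves; they do so as soon as monotonicity or closure under intersections is added.

Several questions remain. Most of our countermodels are infinite, whereas profiles in finite frames are eventually periodic, and we have not determined the spectra of the finite frames in each class. It would also be interesting to describe the profiles of several agents, who may be ignorant about one another's ignorance. Lastly, one may ask how a profile can change under the public announcements studied in~\cite{Fan23}.

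\end{document}
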